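# Spatial Scan Statistics: Space versus Approximation on Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spatial scan statistic is the largest discrepancy between measured and baseline data over a family of regions. Agarwal, McGregor, Phillips, Venkatasubramanian and Zhu showed that approximating the maximum numerical or linear (red minus blue) discrepancy of $n$ points within a factor $t$ takes $\Omega(n/(t^6\log t))$ bits in one pass. We determine how far this bound can be improved.

For axis-parallel boxes on a polynomial-size grid of fixed dimension, we obtain the optimal space up to logarithmic factors. It is $n/t^6$ for numerical discrepancy, so their exponent is optimal. It is $n/t^4$ for linear discrepancy. It is also $n/t^4$ for the Kulldorff statistic on distinct labeled points, at most two thirds of which are cases.

The last exponent depends on the regions. Rotated rectangles and ellipses in the plane require $\tilde\Omega(n/t^3)$ bits in one pass when $t\le n^{1/5}/\log^4 n$. Boxes in dimension $O_\epsilon(\log n)$ require $\tilde\Omega(n^{1-\epsilon}/t^2)$ bits in one pass when $t\le n^{1/4-\epsilon}$, which nearly matches random sampling. These two bounds hold even for independent samples with one planted hotspot.

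**Keywords:** Kulldorff Scan Statistic, Discrepancy, Data Streams, Lower Bounds

## 1. INTRODUCTION

A standard way to detect a disease cluster is to score every region in some family by a likelihood ratio and report the best score [13]. The regions may be disks, rectangles or, for elongated clusters, ellipses [14]. When the data is too large to keep, one would like to estimate this score as the points stream past.

Agarwal *et al.* [1] studied this question for two simpler scores, numerical and linear discrepancy. They proved that a factor $t$ approximation in $P$ passes needs $\Omega(n/(t^6P\log t))$ bits. They gave no algorithm with a relative guarantee, and no streaming bound for the Kulldorff statistic itself.

Later work has concentrated on additive error [17, 18]. A summary that counts the points in every rectangle to additive error $\epsilon n$ has size about $1/\epsilon$ [22], and this route leads only to an upper bound of about $n/t^2$. Bagchi *et al.* [3] showed that $\Omega(n/t^2)$ space is needed to approximate every count within a factor $t$.

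A separate line of work bounds the memory needed to detect $\lambda$ planted items among $n$ random ones. The bounds for the needle problem [16], and the general framework of Garg *et al.* [9], scale as $n/\lambda^2$. A factor $t$ approximation detects hotspots with $\lambda\approx t^2$, so bounds of that form stop at $n/t^4$.

### 1.1 Our Contribution

The table gives one-pass space, omitting logarithmic factors. Section 2 defines the input models. The first lower bound is from [1], and the other entries are proved here.

| Score | Regions | Lower bound | Upper bound |
|---|---|---|---|
| Numerical | boxes, fixed dimension | $n/t^6$ | $n/t^6$ |
| Linear | boxes, fixed dimension | $n/t^4$ | $n/t^4$ |
| Kulldorff | boxes, fixed dimension | $n/t^4$ | $n/t^4$ |
| Kulldorff | planar rotated rectangles or ellipses | $n/t^3$ for $t\le n^{1/5}/\log^4n$ | $n/t^2$ |
| Kulldorff | boxes, dimension $O_\epsilon(\log n)$ | $n^{1-\epsilon}/t^2$ for $t\le n^{1/4-\epsilon}$ | $n/t^2$ |

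- We show that the two problems that share a lower bound in [1] have different complexities, and we find both.
- We give a sketch for the Kulldorff statistic over boxes that is optimal up to logarithmic factors. It rests on an inequality showing that this one-sided score also controls deficits.
- We prove a general memory bound for planted hotspots, which gives roughly $n/\lambda^{3/2}$ in the plane and $n/\lambda$ in logarithmic dimension.

The fourth row is not tight. We show that $n/t^3$ is optimal for the planted problem used there, but we leave the worst case open.

## 2. PRELIMINARIES

The input is a stream of $n$ points in $[\Delta]^D$, where $n$ is known and large, and $\Delta=n^{O(1)}$ is a power of two. Our lower bounds take $\Delta\ge n^4$. Space is the number of bits kept between stream items, and time is unrestricted. A *box* is axis-parallel. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$, whose exponents may depend on $D$ when $D$ is fixed.

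Each range $R$ has a measured fraction $m_R$ and a baseline fraction $b_R$. Put $x(R)=m_R-b_R$. We consider three scores $d(R)$.

- **Numerical.** The stream is a multiset from a fixed, known set $U\subseteq[\Delta]^D$. Here $m_R$ is the fraction of the stream in $R$, $b_R=|R\cap U|/|U|$, and $d=x$.
- **Linear.** The points are red or blue, and both colors occur. Here $m_R$ and $b_R$ are the fractions of the red and of the blue points in $R$, and $d=x$.
- **Kulldorff.** The points are distinct, and each is a *case* or a *control*. The number $M$ of cases satisfies $1\le M\le 2n/3$. Here $m_R$ is the fraction of the cases in $R$, and $b_R$ is the fraction of all points in $R$. If $x(R)\le0$ then $d(R)=0$, and otherwise
$$d(R)=m_R\ln\frac{m_R}{b_R}+(1-m_R)\ln\frac{1-m_R}{1-b_R}.$$

**PROBLEM 2.1 ($t$-APPROXIMATION).** *Let $d^*=\max_R d(R)$ and $t\ge2$. With probability at least $3/4$, output a number in $[d^*/t,\,td^*]$.*

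It suffices to find $Y$ with $Y\le d^*\le t^2Y$. In upper bounds we may assume that $t$ exceeds any given power of $\log n$, since otherwise we can store the stream.

**Boundary conditions.** Every case belongs to the baseline, so the Kulldorff score is finite, and we impose no minimum support. We use a standard quadratic substitute for it. Let $w(R)=m_R+b_R$ and $v=\min(w,2-w)$, so that $|x|\le v$. Let $h=x^2/v$ if $x>0$ and $h=0$ otherwise, and let $h^*=\max_Rh(R)$.

**LEMMA 2.1.** *For the Kulldorff score, $h/2\le d\le 6h\ln n$. If the ranges can isolate single points, then $h^*\ge1/(10n)$.*

PROOF. Suppose $x>0$, and put $p=(m_R,1-m_R)$ and $q=(b_R,1-b_R)$. Then
$$d\ge\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\ge\sum_i\frac{x^2}{2(p_i+q_i)}\ge h/2.$$
Also $d=\sum_i q_i\,g(p_i/q_i)$, where $g(u)=u\ln u-u+1$ and $q_i\ge 1/n$. Using $g(u)\le(u-1)^2$ for $u\le3$ and $g(u)\le u\ln n$ for $3\le u\le n$, we get $g(u)\le3\ln n\cdot(u-1)^2/(u+1)$. This gives the upper bound.

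A range holding just one case has $b_R=1/n$ and $m_R\ge3/(2n)$, so $h\ge1/(10n)$. □

**Dyadic boxes.** A dyadic box is a product of dyadic intervals, and its *shape* is its list of side lengths. Let $H=(2\log_2\Delta)^D$. There are at most $H$ shapes, and every box is a disjoint union of at most $H$ dyadic boxes.

**LEMMA 2.2.** *Take $j\ge1$ distinct boxes whose projections on each axis are pairwise equal or disjoint. The complement of their union can be partitioned into at most $2Dj$ boxes.*

PROOF. The gaps between the projections on the first axis give at most $j+1\le2j$ boxes. In each remaining slab, apply induction on $D$. □

The whole domain has $x=0$. So for the numerical and linear scores, every box $Q$ satisfies
$$|x(Q)|\le2Dd^*.\tag{2.1}$$

## 3. SKETCHING ALGORITHMS

Sketching the counts of dyadic boxes is a standard technique [8]. We use the following known sketches.

**THEOREM 3.1 ([2, 7]).** *For vectors of dimension $n^{O(1)}$ and $k\ge1$, there is a random $\{0,\pm1\}$ matrix with $\tilde O(k)$ rows and an $\tilde O(1)$-bit description that has the following property. For each real vector $z$, with probability $1-1/n$, the image of $z$ yields $\hat F$ and $\hat z$ with*
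$$\|z\|_2^2\le\hat F\le2\|z\|_2^2,\qquad\|\hat z-z\|_\infty\le\min\big(\|z\|_2/\sqrt k,\ \|z\|_1/k\big).$$

By linearity, we may sketch the measured and baseline counts separately, and normalize and combine them at the end. The next lemma is also known (compare [21, 6]).

**LEMMA 3.1.** *If $z$ has at most $N$ nonzero entries and $g\ge2$, a sketch with $\tilde O(1+N/g^2)$ rows yields $Y$ with $Y\le\|z\|_\infty\le gY$.*

PROOF. Take $k=\lceil32N/g^2\rceil$ and $E=(\hat F/k)^{1/2}$. Let $Y$ be the larger of $(\hat F/(2N))^{1/2}$ and $\|\hat z\|_\infty-E$. Both are at most $\|z\|_\infty$. If $\|z\|_\infty\ge4E$, the second is at least $\|z\|_\infty/2$. Otherwise $\|z\|_\infty<4E\le g(\hat F/(2N))^{1/2}$. □

### 3.1 Linear and Numerical Discrepancy

**THEOREM 3.2.** *For boxes in fixed dimension, linear discrepancy has a one-pass $t$-approximation using $\tilde O(1+n/t^4)$ bits.*

PROOF. Let $z=(x(Q))$, indexed by the dyadic boxes. It has at most $nH$ nonzero entries, and $\|z\|_\infty/(2D)\le d^*\le H\|z\|_\infty$. Apply Lemma 3.1 with $g=t^2/(2DH)$. □

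When the baseline is known, most coordinates of $z$ can be discarded in advance.

**THEOREM 3.3.** *For boxes in fixed dimension, numerical discrepancy has a one-pass $t$-approximation using $\tilde O(1+n/t^6)$ bits.*

PROOF. If all elements of $U$ occur equally often, then $d^*=0$. We detect this by applying Theorem 3.1 with $k=1$ to $(x(\{u\}))_{u\in U}$. Otherwise some $u$ has $|x(\{u\})|\ge1/(2n)$, and (2.1) gives $d^*\ge d_0:=1/(4Dn)$.

Let $\eta=t^2d_0/(2H)$, and call a dyadic box $Q$ *large* if $b_Q>\eta$. Let $\mathcal Q$ consist of the large boxes and their halves along each axis. Then $|\mathcal Q|\le(2D+1)H/\eta=\tilde O(n/t^2)$. Let $z=(x(Q))_{Q\in\mathcal Q}$.

Suppose $d^*>t^2d_0=2H\eta$. Some dyadic box $Q$ has $x(Q)\ge d^*/H$. If $Q$ is not large, double it one side at a time until it becomes large. This must happen because $\eta<1$. The box $Q'$ before the last doubling lies in $\mathcal Q$, and
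$$x(Q')\ge m_Q-\eta\ge d^*/(2H).$$
In either case, $\|z\|_\infty\ge d^*/(2H)$.

Apply Lemma 3.1 with $g=t^2/(4DH)$, and put $Y'=\max(d_0,Y/(2D))$. Then $Y'\le d^*\le t^2Y'$, whether or not $d^*>t^2d_0$. The space is $\tilde O(1+|\mathcal Q|/g^2)$. □

Thus Theorem 6.3 of [1] is optimal for one pass, up to logarithmic factors.

### 3.2 Sketch-Kulldorff Algorithm

The Kulldorff score ignores ranges with too few cases, but such ranges still add noise to a sketch. The next lemma bounds that noise.

**LEMMA 3.2.** *Let $\Gamma=H(2+4D(1+\ln n))$. Summing over all dyadic boxes, $\sum_Qx(Q)^2\le\Gamma h^*$.*

PROOF. Every box $R$ has $x(R)\le\sqrt{h^*w(R)}$. Fix a shape. Its boxes with $x>0$ contribute at most $h^*\sum_Q w(Q)=2h^*$.

List the negative values as $-a_1,-a_2,\dots$ with $a_1\ge a_2\ge\cdots$. There are at most $n$ of them. By Lemma 2.2, the complement of the first $j$ of these boxes splits into at most $2Dj$ boxes $R_i$. By Cauchy–Schwarz,
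$$ja_j\le a_1+\dots+a_j=\sum_ix(R_i)\le\sqrt{h^*}\sum_i\sqrt{w(R_i)}\le\sqrt{4Djh^*}.$$
Hence $a_j^2\le4Dh^*/j$. Sum over $j$ and over shapes. □

**Algorithm 1 (Sketch-Kulldorff).**

1. Sketch $(x(Q))$ and $(w(Q))$ over the dyadic boxes with parameter $k$. Let $\hat F$ be the estimate of $\sum_Qx(Q)^2$.
2. Set $E=H(\hat F/k)^{1/2}$ and $\eta=2H^2/k$.
3. For each box $R$, add the estimates for its dyadic pieces to get $\hat x(R)$ and $\hat w(R)$. Put $\hat v=\min(\hat w,2-\hat w)$.
4. Writing $a_+=\max(a,0)$, compute
$$Y=\max\left\{\frac1{10n},\ \frac{\hat F}{2\Gamma},\ \max_R\frac{(\hat x(R)-E)_+^2}{\hat v(R)+2\eta}\right\}.$$

**THEOREM 3.4.** *For boxes in fixed dimension, the Kulldorff statistic has a one-pass $t$-approximation using $\tilde O(1+n/t^4)$ bits.*

PROOF. When the sketches succeed, $|\hat x-x|\le E$ and $|\hat v-v|\le\eta$ on every box. With Lemmas 2.1 and 3.2, this gives $Y\le h^*$.

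Now take a box attaining $h^*$. It has $h^*=x^2/v\le x$. We use $\sqrt Y\le\sqrt{10n}\,Y$ in three cases.

- If $x\le4E$, then $h^*\le4H\sqrt{2\Gamma Y/k}\le4H\sqrt{20\Gamma n/k}\;Y$.
- If $x>4E$ and $v\ge3\eta$, then $Y\ge x^2/(4(v+3\eta))\ge h^*/8$.
- If $x>4E$ and $v<3\eta$, then $Y\ge x^2/(24\eta)$. Hence $h^*\le\sqrt{24\eta Y}\le H\sqrt{480n/k}\;Y$.

By Lemma 2.1, $Y/2\le d^*\le\tilde O(1+\sqrt{n/k})\,Y$. So $k=\tilde O(1+n/t^4)$ suffices. □

### 3.3 Sampling

For comparison, we record what sampling gives. This is a routine use of relative approximations [15].

**THEOREM 3.5.** *For planar rotated rectangles, planar ellipses, or boxes in dimension $O(\log n)$, the Kulldorff statistic has a one-pass $t$-approximation using $\tilde O(1+n/t^2)$ bits.*

PROOF. These families cut out $N=2^{\tilde O(1)}$ subsets of the input. Let
$$e^*=\max_R\max\big(\sqrt{m_R}-\sqrt{b_R},\ \sqrt{1-b_R}-\sqrt{1-m_R}\big).$$
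Then $h^*/2\le(e^*)^2\le h^*$.

Use reservoir sampling to draw $k$ independent cases and $k$ independent points. By the Chernoff bound, an empirical fraction satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|\ge a)\le2\exp(-ka^2)$. With $a^2=\ln(32N)/k$, the sample value $\hat e$ is therefore within $2a$ of $e^*$ with probability at least $3/4$.

Then $Y=\max((20n)^{-1/2},\hat e-2a)$ satisfies $Y\le e^*\le(1+4a\sqrt{20n})Y$. By Lemma 2.1, $k=\tilde O(1+n/t^2)$ suffices. □

## 4. LOWER BOUNDS FOR INTERVALS

As in [1], we reduce from set disjointness. Each of $k$ players holds a subset of $[N]$. The sets are either pairwise disjoint, or all share one element and are otherwise disjoint.

**THEOREM 4.1 ([11, 12]).** *Distinguishing these two cases with error at most $1/4$ takes $\Omega(N/k)$ bits of communication in total.*

For the Kulldorff score, give each case the sign $+1$ and each control the sign $-1$. Let $|R|$ be the number of points in $R$, let $S(R)$ be the sum of their signs, and let $S$ be the sum of all signs.

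**LEMMA 4.1.** *If $M\ge n/3$ and $0<|R|<n$, then*
$$\frac{(S(R)-b_RS)_+^2}{32n|R|}\le d(R)\le\frac5n\left(\frac{S(R)^2}{|R|}+\frac{S(R^c)^2}{|R^c|}\right).$$

PROOF. We have $2Mx(R)=S(R)-b_RS=(1-b_R)S(R)-b_RS(R^c)$. For the lower bound, use $d\ge x_+^2/(2w)$ and $w\le4|R|/n$. For the upper bound, use $d\le x^2/(b_R(1-b_R))$ and $(a+b)^2\le2a^2+2b^2$. □

**THEOREM 4.2.** *Let $n$ be even. A $P$-pass $t$-approximation of linear discrepancy, or of the Kulldorff statistic, needs $\Omega(n/(t^4P))-O(\log n)$ bits, even for intervals on a line.*

PROOF. We may assume $t^4\le n$. The players simulate an $s$-bit algorithm by forwarding its memory. They also forward a count, so that the last player can pad the input to $n$ points. The padding consists of red–blue (or case–control) pairs to the right of all other points.

*Linear discrepancy.* Take $k=\lfloor t^2\rfloor+1$ players and $N=n/2-k$. For each $j$ in its set, player $i$ inserts a red point at $2kj+i$ and a blue point at $2kj+k+i$.

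If the sets are disjoint, the colors alternate along the line and $d^*=2/n$. Otherwise there are $k$ consecutive red points and $d^*\ge2k/n$. Since $k>t^2$, the algorithm separates the two cases. Hence $kP(s+O(\log n))=\Omega(N/k)$.

*Kulldorff statistic.* Take two players, $a=\lceil5000t^2\rceil$ and $N=\lfloor n/(6a^2)\rfloor$. Each $j\in[N]$ has its own block of the line, with $2a$ marked positions, each followed by a gap.

- If Bob holds $j$, he puts cases at the first $a$ marked positions and controls at the last $a$.
- If Alice does **not** hold $j$, she fills each gap with $2a$ points that alternate case, control.

Each block has at most $6a^2$ points, and $S=0$.

If the sets intersect, there are $a$ consecutive cases, so $d^*\ge a/(32n)$.

If they are disjoint, an interval $I$ with $u\ge1$ of Bob's points has $|I|\ge2a(u-1)$. Bob's points contribute at most $\min(a,u)\le1+\sqrt{a(u-1)}$ to $|S(I)|$, and all other points together contribute at most 1. Thus $S(I)^2\le9|I|$ for every interval. A complement consists of two intervals, so $S(I^c)^2\le18|I^c|$. Lemma 4.1 gives $d^*\le135/n$.

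The ratio between the two cases exceeds $t^2$, so $2P(s+O(\log n))=\Omega(N)$. □

## 5. PLANTED HOTSPOTS

Let $\mu$ be a distribution of locations, and let $\mathcal L$ be a family of $N$ measurable sets. The stream consists of independent pairs $X_i=(Z_i,\sigma_i)$, with $Z_i\sim\mu$ and $\sigma_i=\pm1$.

- Under $\Pr_0$, the sign is uniform and independent of the location.
- Under $\Pr_\ell$, for $\ell\in\mathcal L$, the sign has conditional mean $\beta\,1_\ell(Z_i)$.

All expectations $\mathbb E$ are under $\Pr_0$, and $\operatorname{avg}$ denotes a uniform average. For nonempty $A\subseteq\mathcal L$, put $\rho(A)=|A|/N$ and $f_A=\operatorname{avg}_{\ell\in A}1_\ell$.

**THEOREM 5.1.** *For each integer $r\ge2$ there is a constant $c\in(0,1)$ with the following property. Let $s$ be an integer with $\log_2(2nN)\le\Lambda\le s\le n$, and put $K=n\Lambda^2$ and $\beta=c/\Lambda^3$. Assume:*

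**(A)** *If $\rho(A)\ge1/K$, then $\mathbb Ef_A^r\le s^{1-r}/(K\rho(A))$.*

**(B)** *There are decompositions $1_\ell=\phi_\ell+\psi_\ell$ with $|\phi_\ell|\le1/s$ and $\mathbb E\phi_\ell^2\le1/n$, such that for all real numbers $c_\ell$,*
$$\mathbb E\big(\operatorname{avg}_\ell c_\ell\psi_\ell\big)^2\le\frac{\operatorname{avg}_\ell c_\ell^2}{Ks}.$$

*Then every one-pass algorithm with $s$ bits satisfies*
$$\operatorname{avg}_\ell\Pr\nolimits_\ell(\text{accept})\le2\Pr\nolimits_0(\text{accept})+O(1/\log n).$$

The proof follows the likelihood ratio of the memory state and trims it when it grows. Truncation of this kind goes back to Raz [20] and Garg, Raz and Tal [10]. See [4] for testing problems, and [5] for a comparison with a run on uniformly random labels. Here we trim on dyadic time windows, and charge each window in proportion to its length.

Fix the algorithm's random bits. This is harmless because the conclusion is linear in the probabilities. Let $W_i$ be the state after $i$ items. Let $T_i$ be the largest power of two dividing $i$, and let $I_i=(i-T_i,i]$. Define $L_i(\ell)$, a function of $W_i$, by $L_0=1$ and
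$$L_i'(\ell)=\mathbb E\big[L_{i-1}(\ell)\,(1+\beta\sigma_i1_\ell(Z_i))\mid W_i\big],$$
$$L_i(\ell)=\min\big\{L_i'(\ell),\ \mathbb E[L_{i-T_i}(\ell)\mid W_i]+1/\Lambda\big\}.$$
Let $A_i(W_i)=\{\ell:L_i(\ell)<L'_i(\ell)\}$ be the trimmed set, and put
$$V_i(\ell)=\beta\sum_{j\in I_i}\sigma_jL_{j-1}(\ell)1_\ell(Z_j).$$

**LEMMA 5.1.** *The following hold for all $i$ and $\ell$.*

1. *$0\le L_i\le2$ and $L_i'\le4$.*
2. *Every event $\mathcal E$ determined by $W_i$ has $\Pr_\ell(\mathcal E)\ge\mathbb E[L_i(\ell)1_{\mathcal E}]$.*
3. *If $\ell\in A_i(W_i)$, then $\mathbb E[V_i(\ell)\mid W_i]>1/\Lambda$.*

PROOF. Subtracting $T_i$ removes one 1 from the binary expansion of $i$, which has at most $\Lambda$ digits. This gives (1).

Part (2) follows by induction, because $1+\beta\sigma_i1_\ell(Z_i)$ is the likelihood ratio of $X_i$ and $L_i\le L_i'$.

For (3), recall that $W_j$ is a function of $W_{j-1}$ and the independent item $X_j$. So every bounded function $Y$ of $X_1,\dots,X_{j-1}$ satisfies
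$$\mathbb E\big[\mathbb E[Y\mid W_{j-1}]\mid W_j\big]=\mathbb E[Y\mid W_j].$$
Unroll the definition of $L'_i$ across $I_i$, using this identity and $L_j\le L_j'$. This gives $L_i'\le\mathbb E[L_{i-T_i}+V_i\mid W_i]$, and (3) follows. □

**LEMMA 5.2.** *For $c$ small enough and every $i$, $\Pr_0\big(\rho(A_i(W_i))\ge T_i/K\big)=O(n^{-5})$.*

PROOF. Write $T=T_i$, and call $A$ *dense* if $\rho(A)\ge T/K$. All sums over $j$ run over $I_i$.

We use one tail bound twice. Suppose $a_j$ is a function of $X_1,\dots,X_{j-1}$ and $Z_j$, with $|a_j|\le1$ and $\mathbb E[a_j^2\mid X_1,\dots,X_{j-1}]\le\tau$. Since $\cosh a\le1+a^2$ for $|a|\le1$,
$$\Pr\nolimits_0\Big(\sum_j\sigma_ja_j>y\Big)\le e^{T\tau-y}.\tag{5.1}$$

*The $\phi$ part.* Apply (5.1) with $a_j=L_{j-1}(\ell)\phi_\ell(Z_j)$ and $\tau=4/n$. Except with probability $Ne^{4-7\Lambda}=O(n^{-7})$,
$$\sum_j\sigma_jL_{j-1}(\ell)\phi_\ell(Z_j)\le7\Lambda\quad\text{for all }\ell.\tag{5.2}$$

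For the $\psi$ part, take a dense $A$ and put $y_j=\operatorname{avg}_{\ell\in A}L_{j-1}(\ell)\psi_\ell(Z_j)$. Then $|y_j|\le2(f_A(Z_j)+1/s)$. Call $j$ *heavy* if $f_A(Z_j)>1/s$, and *light* otherwise.

*Heavy items.* For a sequence $\ell_1,\dots,\ell_J$, let $C$ be the set of locations covered at least $r$ times, counting repetitions. The number of $j$ with $Z_j\in C$ is binomial, with exponential moment at most $e^{2T\mu(C)}$. So except with probability $\sum_{J\ge1}N^Je^{-7J\Lambda}=O(n^{-7})$, every sequence satisfies
$$|\{j:Z_j\in C\}|\le2T\mu(C)+7J\Lambda.\tag{5.3}$$

Fix a stream satisfying (5.3) and an integer $1\le a\le2s$. Draw $J=4ra$ members of $A$ independently and uniformly. By Chebyshev's inequality, a location with $f_A>1/a$ lies in $C$ with probability at least $1/2$. By (A), the mean of $T\mu(C)$ is at most $TJ^r\,\mathbb Ef_A^r\le J^rs^{1-r}$. Averaging (5.3) over the draw gives
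$$|\{j:f_A(Z_j)>1/a\}|\le4J^rs^{1-r}+14J\Lambda=O_r(a\Lambda).$$
Now sum over the at most $\Lambda$ classes $1/a<f_A\le2/a$, for $a=2,4,8,\dots$. For all dense $A$ at once, we obtain
$$\sum_{j\text{ heavy}}|y_j|=O_r(\Lambda^2).\tag{5.4}$$

*Light items.* Condition on $X_1,\dots,X_{j-1}$ and apply (B) with $c_\ell=L_{j-1}(\ell)1_A(\ell)/\rho(A)$. The conditional mean of $y_j^2$ is at most $4/(\rho(A)Ks)\le4/(Ts)$. So (5.1) applies with $a_j=(s/4)\,y_j1[j\text{ light}]$ and $\tau=s/(4T)$. Except with probability $e^{-9s}$,
$$\sum_{j\text{ light}}\sigma_jy_j\le40.\tag{5.5}$$
The set $A_i(W_i)$ takes at most $2^s$ values, and this list is fixed in advance. So (5.5) holds for all its dense values, except with probability $2^se^{-9s}\le n^{-7}$.

*Combining the parts.* Let $\mathcal D$ be the event that $A_i(W_i)$ is dense. On $\mathcal D$, let $\bar V$ be the average of $V_i(\ell)$ over that set. Outside an event of probability $O(n^{-7})$, bounds (5.2), (5.4) and (5.5) give $\bar V\le\beta\cdot O_r(\Lambda^2)\le1/(2\Lambda)$ for small $c$. Also $|\bar V|\le2n$ always. By Lemma 5.1(3),
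$$\frac{\Pr_0(\mathcal D)}\Lambda\le\mathbb E[\bar V1_{\mathcal D}]\le\frac{\Pr_0(\mathcal D)}{2\Lambda}+O(n^{-6}).$$
Since $\Lambda\le n$, the lemma follows. □

PROOF OF THEOREM 5.1. The signs have mean zero, so $\mathbb EL_i'=\mathbb EL_{i-1}$. Also $\sum_{i\le n}T_i\le n\Lambda$. By the two lemmas,
$$1-\operatorname{avg}_\ell\mathbb EL_n(\ell)\le4\sum_i\mathbb E\,\rho(A_i(W_i))\le\frac{4n\Lambda}K+O(n^{-4})=O(1/\log n).$$
Applying Lemma 5.1(2) to rejection, and using $L_n\le2$, gives
$$\Pr\nolimits_\ell(\text{accept})\le1-\mathbb EL_n(\ell)+2\Pr\nolimits_0(\text{accept}).$$
Average over $\ell$. □

## 6. OTHER RANGE SPACES

We apply Theorem 5.1 with $\Lambda=\Theta(\log n)$ and with sets $\ell$ of measure $1/q$. Let $\lambda=n/q$ be the expected number of points in the hotspot.

**LEMMA 6.1.** *Assume the hypotheses of Theorem 5.1. Suppose also that the locations are distinct with probability $1-o(1)$, that the ranges cut out $n^{O(1)}$ subsets of them, and that each $\ell$ contains a range of measure at least $1/(8q)$, up to a null set. If $C_0t^2\Lambda^7\le\lambda\le\sqrt n$ for a large enough constant $C_0$, then no one-pass algorithm with $s$ bits $t$-approximates the Kulldorff statistic.*

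PROOF. Each event below has probability $1-o(1)$, uniformly in $\ell$. Under every hypothesis, Chebyshev's inequality gives $|S|\le n^{2/3}$. So the input is legal and Lemma 4.1 applies.

Under $\Pr_0$, condition on the locations. Hoeffding's inequality and a union bound give $S(R)^2=O(|R|\log n)$ for all ranges and their complements. Hence $d^*\le d_0$, for a fixed $d_0=O(\Lambda/n)$.

Under $\Pr_\ell$, take the range $R$ inside $\ell$. The sum $S(R)$ has mean at least $\beta\lambda/8$ and variance at most $\lambda$. Since $\beta^2\lambda\to\infty$, we get $S(R)\ge\beta\lambda/16$ and $|R|\le2\lambda$. Also $b_R|S|\le2\lambda n^{-1/3}\le\beta\lambda/32$. Hence $d^*=\Omega(\beta^2\lambda/n)$, which exceeds $t^2d_0$ for large $C_0$.

Accept when the estimate exceeds $td_0$. The acceptance probability is at most $1/4+o(1)$ under $\Pr_0$, and at least $3/4-o(1)$ under every $\Pr_\ell$. This contradicts Theorem 5.1. □

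### 6.1 Rotated Rectangles and Ellipses

Let $\mu$ be uniform on $[0,1)^2$, with coordinates $(u,y)$. For integers $0\le a,b<q$, define the strip
$$\ell_{a,b}=\big\{(u,y):\ (y-(au+b)/q)\bmod1\ \in[0,1/q)\big\}.$$
There are $N=q^2$ strips. Those with a given slope $a$ partition the square. The next lemma is a discrete form of the $L^{3/2}\to L^3$ bound for the Radon transform [19].

**LEMMA 6.2.** *Every nonempty set $A$ of strips has $\mathbb Ef_A^3\le24/(q^3\rho(A))$.*

PROOF. Two strips whose slopes differ by $j\ge1$ overlap only above a set of $u$ of measure at most $2/j$. So for every $j\ge0$, their intersection has measure at most $4/(q(j+1))$. Each of its points lies in exactly $j+1$ strips whose slope is weakly between the two.

Sort each triple from $A$ by slope and sum over the two outer strips. This gives $\mathbb E(\sum_{\ell\in A}1_\ell)^3\le6|A|^2\cdot4/q$. Divide by $|A|^3$. □

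**LEMMA 6.3.** *Let $1\le s\le q/4$. Put $\phi_{a,b}=\frac1s\sum_{i=0}^{s-1}1_{\ell_{a,b+i}}$, with $b+i$ taken modulo $q$, and put $\psi_\ell=1_\ell-\phi_\ell$. Then $|\phi_\ell|\le1/s$, $\mathbb E\phi_\ell^2=1/(sq)$, and*
$$\mathbb E\big(\operatorname{avg}_\ell c_\ell\psi_\ell\big)^2=O\!\left(\frac{s\log q}{q^3}\right)\operatorname{avg}_\ell c_\ell^2.$$

PROOF. The first two claims are immediate. On the circle $\mathbb R/\mathbb Z$, let
$$\xi=1_{[0,1/q)}-\tfrac1s1_{[0,s/q)},\qquad\Xi(\theta)=\int\xi(y)\xi(y+\theta)\,dy.$$
The function $\Xi$ has integral zero and is supported in $[-s/q,s/q]$. It satisfies $\|\Xi\|_1\le4/q^2$ and $\|\Xi\|_\infty\le1/q$. With $j=a-a'$,
$$\mathbb E[\psi_{a,b}\psi_{a',b'}]=\int_0^1\Xi\big((ju+b-b')/q\big)\,du.$$

Fix $a$, $b$ and $a'$. If $j=0$, at most $2s+1$ of these entries are nonzero, and each has absolute value at most $1/q$.

If $j\ne0$, the entry is $q/|j|$ times the integral of $\Xi$ over an arc. It vanishes unless an endpoint of the arc lies in $[-s/q,s/q]$. This leaves at most $4s+2$ entries, each of absolute value at most $4/(q|j|)$.

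The Gram matrix of the $\psi_\ell$ therefore has absolute row sums, and hence norm, $O(s\log q/q)$. Dividing by $N$ proves the claim. □

**THEOREM 6.1.** *Let $2\le t\le n^{1/5}/\log^4n$. A one-pass $t$-approximation of the Kulldorff statistic over rotated rectangles, or over ellipses, in the plane needs $\Omega(n/(t^3\log^{12}n))$ bits.*

PROOF. For a small constant $c'$, take
$$\Lambda=4\log_2n,\qquad q=\left\lfloor\frac n{C_0t^2\Lambda^7}\right\rfloor,\qquad s=\left\lfloor c'\sqrt{\frac{q^3}{n\Lambda^3}}\right\rfloor=\Theta\!\left(\frac n{t^3\Lambda^{12}}\right).$$
The bound on $t$ gives $\Lambda\le\lambda\le s\le q/4$ and $\lambda\le\sqrt n$. Lemma 6.2 gives (A) with $r=3$. Lemma 6.3 gives (B), since $sq\ge n$.

Each strip consists of at most two convex pieces, each the intersection of the square with a slab. One piece has area at least $1/(2q)$. A long rotated rectangle cuts out this piece. By John's theorem, the piece also contains an ellipse with at least a quarter of its area.

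Feed the algorithm the locations rounded to a $\Delta\times\Delta$ grid. With probability $1-o(1)$, they remain distinct and none crosses the boundary of the chosen range. Under $\Pr_0$, the signs remain independent of the rounded locations. So the proof of Lemma 6.1 applies unchanged. □

This planted problem cannot give a better exponent.

**THEOREM 6.2.** *With the parameters of Theorem 6.1, one pass and $\tilde O(n/t^3)$ bits suffice to distinguish $\Pr_0$ from every $\Pr_\ell$ with error $o(1)$.*

PROOF. Let $g=\lfloor\beta\sqrt{\lambda/(C_1\log n)}\rfloor$ for a large constant $C_1$. Taking $C_0$ large enough ensures $\max(3,t)\le g\le q$. For $0\le j<g$, define the cell
$$B_j=[0,1/g)\times\big([j/g,(j+3)/g)\bmod1\big).$$
The part of any strip with $u<1/g$ lies within a single cell. Assign the strip to that cell.

Split the stream into $g$ phases of $\lfloor n/g\rfloor$ items. In phase $j$, store only the points in $B_j$. With probability $1-o(1)$, every phase has $O(n/g^3)$ such points, and we abort otherwise. With the same probability, $O(\log n)$ bits per point preserve all strip memberships.

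At the end of the phase, sum the signs in the part $u<1/g$ of each assigned strip, and then clear the stored points. Accept if some sum exceeds $\beta\lambda/(2g^2)$.

Each sum has variance at most $\lambda/g^2$. Its mean is $0$ under $\Pr_0$, and $(1-o(1))\beta\lambda/g^2$ for the planted strip. Since $\beta^2\lambda/g^2\ge C_1\log n$, Bernstein's inequality bounds each error probability by $n^{-3}$. There are at most $n^2$ strips. □

### 6.2 Boxes in Logarithmic Dimension

**THEOREM 6.3.** *For each $\epsilon\in(0,1/4)$ there is a constant $G$ such that the following holds for $2\le t\le n^{1/4-\epsilon}$. A one-pass $t$-approximation of the Kulldorff statistic over boxes in dimension $\lceil G\log_2n\rceil$ needs $\Omega(n^{1-\epsilon}/(t^2\log^7n))$ bits.*

PROOF. Choose $\theta\in(0,1/2)$ with binary entropy at most $\epsilon$. Put $r=1+\lceil3/\epsilon\rceil$, and choose an integer $G\ge\max(2^{6/\theta},r2^{6r})$. Let $\Lambda=(3+\log_2G)\log_2n$.

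Choose $q=2^k$ so that $C_0t^2\Lambda^7\le\lambda<2C_0t^2\Lambda^7$, and set $s=\lfloor q^{1-\epsilon}\rfloor$. For large $n$, we have $\lambda\le n^{1/2-\epsilon}$ and $\sqrt n\le q\le n$.

Let $\mu$ be uniform on $\{\pm1\}^{kG}$, with the coordinates split into $k$ groups of size $G$. A set $\ell$ selects a coordinate $i_g$ and a sign $e_g$ in each group $g$, and requires $z_{i_g}=e_g$ for all $g$. There are $N=(2G)^k$ such boxes, each of measure $1/q$.

*Condition (A).* The moment $\mathbb Ef_A^r$ is the mean of $\mu(\ell_1\cap\dots\cap\ell_r)$ over independent uniform members of $A$. Call one of their $rk$ coordinate selections a *repeat* if an earlier box selected the same coordinate. With at most $k$ repeats, the intersection has measure at most $q^{1-r}$.

For boxes drawn from all of $\mathcal L$, more than $k$ repeats occur with probability at most $2^{rk}(r/G)^k$. Drawing from $A$ multiplies this bound by at most $K^r\le q^{4r}$. The result is at most $(r2^{5r}/G)^k\le q^{-r}$. Therefore
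$$\mathbb Ef_A^r\le2q^{1-r}\le2s^{1-r}q^{-3}\le s^{1-r}/K.$$

*Condition (B).* Expand
$$1_\ell(z)=\frac1q\sum_{J\subseteq[k]}\ \prod_{g\in J}e_gz_{i_g}.$$
Let $\phi_\ell$ consist of the terms with $|J|\le\theta k$. There are at most $q^\epsilon$ of them. So $|\phi_\ell|\le q^{\epsilon-1}\le1/s$ and $\mathbb E\phi_\ell^2\le q^{\epsilon-2}\le1/n$.

In $\operatorname{avg}_\ell c_\ell\psi_\ell$, each remaining set $J$ contributes $G^{|J|}$ monomials. The coefficient of each is $q^{-1}G^{-|J|}$ times the average of $\pm c_\ell$ over the boxes that select its coordinates. All these monomials are orthonormal, so Jensen's inequality gives
$$\mathbb E\big(\operatorname{avg}_\ell c_\ell\psi_\ell\big)^2\le q^{-2}\,2^k\,G^{-\theta k}\operatorname{avg}_\ell c_\ell^2\le n^{-3}\operatorname{avg}_\ell c_\ell^2.$$
Since $Ks\le n^3$, (B) holds.

Finally, two locations coincide with probability at most $n^2q^{-G}=o(1)$, and boxes cut out at most $3^{kG}+1=n^{O(1)}$ subsets. Identify $\pm1$ with two grid values, pad with constant coordinates, and apply Lemma 6.1. □

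## 7. REFERENCES

[1] D. Agarwal, A. McGregor, J. M. Phillips, S. Venkatasubramanian, and Z. Zhu. Spatial scan statistics: approximations and performance study. *KDD*, 2006.

[2] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58, 1999.

[3] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. arXiv:cs/0307027.

[4] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[5] Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.

[6] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68, 2004.

[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

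[8] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 55, 2005.

[9] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[10] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

[11] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

[12] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

[13] M. Kulldorff. A spatial scan statistic. *Comm. Stat. Theory Methods*, 26, 1997.

[14] M. Kulldorff, L. Huang, L. Pickle, and L. Duczmal. An elliptic spatial scan statistic. *Stat. Med.*, 25, 2006.

[15] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 62, 2001.

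[16] S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658.

[17] M. Matheny and J. M. Phillips. Computing approximate statistical discrepancy. arXiv:1804.11287.

[18] M. Matheny, R. Singh, L. Zhang, K. Wang, and J. M. Phillips. Scalable spatial scan statistics through sampling. *SIGSPATIAL*, 2016.

[19] D. M. Oberlin and E. M. Stein. Mapping properties of the Radon transform. *Indiana Univ. Math. J.*, 31, 1982.

[20] R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

[21] M. Saks and X. Sun. Space lower bounds for distance approximation in the data stream model. *STOC*, 2002.

[22] Z. Wei and K. Yi. The space complexity of 2-dimensional approximate range counting. arXiv:1207.4382.
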